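\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\CC}{\texttt{CC}}
\newcommand{\GR}{\texttt{GR}}
\newcommand{\BBe}{\mathbb{E}}
\newcommand{\BBp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Best-Order Guarantees for \\ Classifier Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier chain predicts $K$ labels one after the other, and its accuracy depends on their order. We show that it is NP-hard to choose an order whose exact-match error is within a constant factor of the best. We then give learners that compete with all $K!$ orders without choosing one. Suppose that there are $n$ candidate base classifiers. First, if some chain is correct with probability at least $p$ on every observation, we reach accuracy $p-\epsilon$ in time $n^{O(\log(2/p))}\poly(1/\epsilon)$, however the noise is correlated across labels. Secondly, for an arbitrary distribution, we come within $\epsilon$ of the best chain in time $n^{O(\sqrt K\log(K/\epsilon))}$. Finally, for Markovian and tree-structured chains of unknown order, we come within any factor $1+\alpha$ of the best error in quasi-polynomial time, again for an arbitrary distribution.
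\end{abstract}

\section{Introduction}

In multi-label classification, an observation has to be mapped to a vector of $K$ binary labels. The classifier chain (\CC) algorithm \cite{Read11} arranges the labels in some order and trains one classifier per label, which may use the earlier labels as features. The order matters. A label can be easy to predict from other labels and hard to predict without them, and early mistakes are passed down the chain \cite{Senge19}. Many ordering strategies have therefore been proposed, including ensembles of random orders \cite{Read11}, beam search \cite{Kumar13}, Monte Carlo search \cite{Read14}, and heuristics based on label dependence or accuracy. They are surveyed in \cite{Read21}, where finding the optimal order is singled out as a basic question about the method. On the theoretical side, Teisseyre \cite{Teisseyre16} studies the consistency of logistic chains and proposes a greedy ordering procedure. Moura, Amini, Louhichi and Clausel \cite{Moura18} bound the generalization error of each classifier of a fixed chain in terms of label dependency coefficients. They leave open how to decide the order, particularly for Markovian chains. Recent work on misspecified autoregressive models \cite{Rohatgi25,Jiang26} asks how closely an efficient learner can approach the best sequential model, but there too the order is given. When the order is free and the labels are noisy, we are aware of only two ways to get a distribution-free guarantee against the best chain: a greedy choice, whose guarantee loses a factor $K$, and exhaustive search.

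\textbf{Contributions.} We study this question for the exact-match loss, which is the loss that chaining is suited to \cite{Dembczynski12}, and for an arbitrary set of $n$ base classifiers. Let $\OPT$ be the error of the best chain over all orders. Finding an order within a constant factor of $\OPT$ is NP-hard, even when each classifier reads at most one label and the coefficients of \cite{Moura18} all vanish (Proposition \ref{hard}). Our main results show that this obstacle can be bypassed by predictors that are not themselves chains.
\begin{itemize}
\item If some chain is correct with probability at least $p$ on every observation, we reach error $1-p+\epsilon$ in time $n^{O(\log(2/p))}\poly(1/\epsilon)$ (Theorem \ref{pointwise}). This is polynomial for every constant $p>0$, even when most training vectors are corrupted. If the probability is the same for all observations and the chain's output is the most likely vector by a margin, we also recover an order and its classifiers (Corollary \ref{recover}).
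\item For every distribution, we reach error $\OPT+\epsilon$ in time $n^{O(\sqrt K\log(K/\epsilon))}$ (Theorem \ref{agnostic}).
\item For every distribution, we come within a factor $1+\alpha$, plus $\epsilon$, of the best chain that can be evaluated while storing $s$ labels. The time is $n^{O(s^2\log K/\alpha)}\poly(1/\epsilon)$ (Theorem \ref{markov}). Markovian and tree-structured chains have $s=1$.
\end{itemize}
The first two results rest on one reduction. A chain, whatever its order, can inspect a guessed label vector and either accept it or point to a wrong label. We learn this behaviour in place of the chain. We then choose the guesses so that pointing is rarely correct, which forces an accurate learner to accept the right vector.

\textbf{Organization.} Section \ref{Framework} sets up the problem and presents the reduction. Section \ref{Analyses} proves the three error bounds. Section \ref{Conclusion} discusses what remains open.

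\section{General Framework and Definitions}
\label{Framework}

We write $[K]=\{1,\ldots,K\}$ and $\Y=\{-1,+1\}^K$, with $K\geq2$. The restriction of $y\in\Y$ to $J\subseteq[K]$ is $y_J$, and $u_+=\max(u,0)$. Examples $(X,Y)\in\X\times\Y$ are drawn i.i.d.\ from an unknown distribution.

A base classifier, or \emph{rule}, is a map $f:\X\times\Y\to\{-1,+1\}$ with a target $k(f)\in[K]$ and a set of parents $\mathrm{pa}(f)\subseteq[K]\setminus\{k(f)\}$, such that $f(x,y)$ depends on $y$ only through $y_{\mathrm{pa}(f)}$. The pair $(x,y)$ \emph{violates} $f$ if $f(x,y)\neq y_{k(f)}$. The learner is given a set $\F$ of $n$ rules, each of which can be evaluated in unit time.

A \emph{chain} is a sequence $h=(f_1,\ldots,f_K)$ of rules of $\F$ with distinct targets, in which the parents of each rule are targets of earlier rules. Applying the rules in turn gives its prediction $h(x)$, which is the only $y$ for which $(x,y)$ violates no rule of $h$. We assume that a chain exists, so that $n\geq K$.

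\subsection{Learning Objective and {\GR} algorithm}

The error of a possibly randomized predictor $g:\X\to\Y$, and our benchmark, are
\[
\Loss(g)=\BBp(g(X)\neq Y),\qquad \OPT=\min_{h\text{ chain}}\Loss(h).
\]
The minimum ranges over orders and rules together. Throughout, $\epsilon,\delta\in(0,1)$. A guarantee is achieved \emph{in time $\Theta$} if it holds with probability at least $1-\delta$, and the number of examples, the training time and the prediction time are all at most $\Theta\cdot\poly(\log(2/\delta))$.

The natural baseline is \emph{greedy ordering}. Among the rules whose parents have been placed and whose target has not, it appends one with the smallest estimated probability of being violated. For any chain $h$, the first rule of $h$ with an unplaced target is eligible, and it is violated with probability at most $\Loss(h)$. If all estimates are accurate to within $\theta$, a union bound shows that the resulting chain satisfies
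\begin{equation}\label{greedy}
\Loss(\hat h)\leq K(\OPT+2\theta).
\end{equation}
No efficient ordering strategy can replace $K$ by a constant, unless NP-hard problems are tractable.

\begin{pro}\label{hard}
For every constant $C\geq1$, it is NP-hard to find a chain with $\Loss(h)\leq C\cdot\OPT$. This holds even if the distribution is given explicitly, $Y$ is constant, every rule has at most one parent, and the best chain for any given order can be found in linear time.
\end{pro}

\textbf{Proof.} Given a monotone formula on variables $[N]$, it is NP-hard to find a satisfying set of variables at most $C$ times larger than the smallest one \cite{Dinur04}. Turn the formula into a directed graph with one source and one sink. An occurrence of variable $i$ becomes a path of two arcs whose middle vertex has colour $i$. Conjunctions become series compositions, and disjunctions become parallel compositions. A set of variables satisfies the formula if and only if it contains all colours on some path from the source to the sink.

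Take one label per vertex, $X$ uniform on $[N]$, and $Y=(+1,\ldots,+1)$. The source has the constant rule $+1$. Each arc $u\to v$ gives a rule with target $v$ and parent $u$, which returns $-1$ if $v$ has colour $x$ and $y_u$ otherwise. Each vertex other than the sink also has a rule that copies the label of the sink.

In any chain, the sink and its ancestors form a path starting at the source, and the chain errs whenever $X$ is a colour of this path. Conversely, any such path extends to a chain with no other errors, by letting the remaining vertices copy the sink. Hence $N\cdot\OPT$ is the size of the smallest satisfying set, and a chain $h$ yields a satisfying set of size at most $N\Loss(h)$. Finally, in a given order it is optimal to copy the sink whenever possible. Otherwise a coloured vertex has no choice, and the rules of uncoloured vertices are never violated. $\Box$

\medskip
Since $Y$ is constant here, the dependency coefficients of \cite{Moura18} are zero for every order.

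We now describe the Guess Revision (\GR) algorithm, which has two integer parameters $t,T\geq1$. A \emph{literal} is a pair $(k,b)\in[K]\times\{-1,+1\}$, and it is true for $y$ if $y_k=b$. A \emph{node} is a word of fewer than $t$ literals. A \emph{state} $z$ attaches a guess $z^\nu\in\Y$ to every node $\nu$.

A \emph{move} is a word $\mu=(k_1,\ldots,k_j)$ over $[K]$ with $0\leq j\leq t$. There are $M\leq2K^t$ moves. In state $z$, the move traces the words
\[
\nu_0=\emptyset,\qquad \nu_i=\nu_{i-1}\cdot\big(k_i,-z^{\nu_{i-1}}_{k_i}\big)\quad(1\leq i\leq j),
\]
where the dot denotes concatenation. Thus its $i$-th letter disputes label $k_i$ of the current guess and leads to another node. Each move makes a claim about the unknown vector $y$.
\begin{itemize}
\item If $j<t$, the move is \emph{stopping}. It claims that $y=z^{\nu_j}$, and it leaves the state unchanged.
\item If $j=t$, the move is \emph{correcting}. It claims that all $t$ literals of $\nu_t$ are true for $y$. It then changes the state by flipping $z^{\nu_{i-1}}_{k_i}$ for every $i\in[t]$.
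\end{itemize}
A \emph{selector} is a possibly randomized map from pairs $(x,z)$ to moves. {\GR} trains $T$ selectors in sequence, each on the states produced by the earlier ones, as in forward training \cite{Ross10}. Two ways of training a selector are given in Section \ref{Analyses}.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{{\GR} Algorithm}

\smallskip
\textbf{Input:} the rules $\F$, the integers $t$ and $T$, and a source of examples.

\textbf{Initialization:} for every observation, all guesses start at $(+1,\ldots,+1)$.

\textbf{For} $\tau=1,\ldots,T$: draw fresh examples $(X,Y)$, play the selectors $\pi_1,\ldots,\pi_{\tau-1}$ on each $X$ to obtain a state $Z$, and \textbf{train} $\pi_\tau$ on the triples $(X,Z,Y)$.

\textbf{Test:} given $x$, draw $\tau$ uniformly from $[T]$ and play $\pi_1,\ldots,\pi_\tau$. If the last move is stopping, $\hat g(x)$ is the vector it claims. Otherwise $\hat g(x)$ is arbitrary.
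\end{minipage}}
\end{center}

Every chain $h$ defines a selector. It starts at the empty node. At a node $\nu$, it stops if $(x,z^\nu)$ violates no rule of $h$. Otherwise it appends to its move the target of the first violated rule of $h$, and it continues unless the move has reached length $t$.

\begin{pro}\label{balance}
(a) For every chain $h$, observation $x$ and state $z$, the claim made by the move of $h$ is true for $h(x)$.

(b) Consider any sequence of moves, of which $N_0$ are correcting. For every $y\in\Y$, at most $2^{-t}N_0+K^t$ of the correcting moves make a claim that is true for $y$.
\end{pro}

\textbf{Proof.} (a) Suppose that $(x,y)$ violates none of $f_1,\ldots,f_{j-1}$. By induction, $y$ and $h(x)$ agree on the targets of these rules, hence on the parents of $f_j$. So $f_j(x,y)=h(x)_{k(f_j)}$. If $f_j$ is violated, this gives $h(x)_{k(f_j)}=-y_{k(f_j)}$. If no rule is violated, then $y=h(x)$. Apply this to each guess that the move visits.

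(b) Let $N_j$ be the number of correcting moves whose first $j$ literals are true for $y$. Fix a node $\nu$ of length $j<t$ and a label $k$, and consider the correcting moves that pass through $\nu$ and continue with the letter $k$. These are exactly the moves that flip $z^\nu_k$, so their $(j+1)$-th literals alternate between $(k,+1)$ and $(k,-1)$. If there are $N$ such moves, at most $(N+1)/2$ of these literals are true for $y$. Summing over the $K$ labels and over the $K^j$ words of $j$ true literals gives
\[
N_{j+1}\leq\tfrac12\left(N_j+K^{j+1}\right).
\]
By induction, $N_j\leq2^{-j}N_0+K^j$ for all $j\leq t$. $\Box$

\medskip
For $t=1$, the algorithm is a walk on $\Y$ driven by unreliable corrections. Such procedures are familiar from satisfiability \cite{Papadimitriou91} and interactive learning \cite{Emamjomeh17}, and they need the corrections to be right at least half of the time. The tree of guesses lowers this threshold to $2^{-t}$. Its alternation is the device used in counting networks and rotor walks \cite{Aspnes94,Cooper06}.

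Fix the trained selectors, and consider the move made on a new example $(X,Y)$ in a uniformly random round. Let $P_c$ be the probability that this move is correcting. Let $P_c^+$ (respectively $P_s^+$) be the probability that it is correcting (respectively stopping) and that its claim is true for $Y$. The definition of $\hat g$, and Proposition \ref{balance}(b) applied with $y=Y$, give
\begin{equation}\label{master}
\Loss(\hat g)\leq1-P_s^+,\qquad P_c^+\leq2^{-t}P_c+\frac{K^t}{T}.
\end{equation}

\subsection{Noise and dependency measures}

Our running times involve two measures. The first describes the noise around a chain. The second describes how its labels depend on each other, and it is a form of the pebbling number of the dependency graph \cite{Sethi75}.

For an integer $s\geq1$, a \emph{window} is a set of at most $s$ labels. We add an idle rule $\circ$, which is never violated. A \emph{step} is a triple $(J,f,J')$ of two windows and a rule. It is \emph{legal} if either $f=\circ$ and $J'\subseteq J$, or $f\in\F$, $\mathrm{pa}(f)\subseteq J$ and $J'\subseteq J\cup\{k(f)\}$. Given $x$, a legal step maps $a\in\{-1,+1\}^J$ to an element of $\{-1,+1\}^{J'}$, by setting label $k(f)$ to $f(x,a)$ and copying the others. In particular,
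\begin{equation}\label{step}
\text{if $(x,y)$ does not violate $f$, then a legal step $(J,f,J')$ maps $y_J$ to $y_{J'}$.}
\end{equation}

\begin{defi}
The \emph{pointwise accuracy} of a chain $h$ is
\[
p(h)=\operatorname*{ess\,inf}_x\ \BBp\big(Y=h(x)\mid X=x\big).
\]
The chain has \emph{memory} at most $s$ if, for every label $k$, some sequence of legal steps using only its rules and $\circ$ leads from the window $\emptyset$ to the window $\{k\}$. We write $\OPT_s$ for the smallest error of a chain of memory at most $s$.
\end{defi}

A lower bound on $p(h)$ is the multi-label form of the Massart noise condition, and $1-p(h)$ is the usual target for efficient learning under this condition \cite{DGT19}. The remaining probability may be spread over $\Y$ in any way, and differently for each $x$.

\textbf{The Markovian setting.} If every rule reads only the $s$ labels that precede it in the chain, a sliding window shows that the memory is at most $s$. If every rule has at most one parent, the memory is $1$. Hence $\OPT_1$ is at most the error of every first-order Markovian chain, in every order, and of every tree-structured chain. The hard instances of Proposition \ref{hard} are of the latter kind.

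\section{Error Analyses}
\label{Analyses}

We begin with the polynomial-time result. It uses the fact that the selector of a chain is a decision list \cite{Rivest87} over a set of tests that does not depend on the chain.

A \emph{test} is a word $a=(a_1,\ldots,a_j)$ over $\F$ with $0\leq j\leq t$. Its move is $(k(a_1),\ldots,k(a_j))$. It is \emph{active} at $(x,z)$ if $(x,z^{\nu_{i-1}})$ violates $a_i$ for every $i\leq j$, where the $\nu_i$ are the words traced by this move. There are $A\leq2n^t$ tests, and the empty test is always active. An ordering of the tests defines a selector, which plays the move of the first active test.

\begin{pro}\label{list}
The selector of every chain $h$ is defined by an ordering of the tests.
\end{pro}

\textbf{Proof.} Append an end marker to each test shorter than $t$, so that no test is a prefix of another. Rank the rules of $h$ first, in their order, then the marker, and then the remaining rules. Order the tests lexicographically. The violated rules that $h$ picks at $(x,z)$ form an active test $a$. Let $a'$ be another active test, and consider the first position where they differ. Both have reached the same node, and the symbol of $a'$ is either the marker or a rule violated at that node. By construction, the symbol of $a$ is the least of all such symbols. Hence $a$ precedes $a'$. $\Box$

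\begin{theo}\label{pointwise}
Let $p\in(0,1]$ be given, and suppose that some chain $h$, in any order, has $p(h)\geq p$. Then {\GR} achieves
\[
\Loss(\hat g)\leq1-p+\epsilon
\]
in time $n^{O(\log(2/p))}\poly(1/\epsilon)$.
\end{theo}

\textbf{Proof.} Set $t=\lceil\log_2(2/p)\rceil$, $T=\lceil4K^t/\epsilon\rceil$ and $\theta=\epsilon/(6A)$. In each round we order the tests greedily, in the manner of \cite{Rivest87,Kearns98}. The resulting selectors are deterministic, so once the earlier ones are fixed, $Z$ is a function of $X$.

Let $U$ be the set of tests already listed. For $a\notin U$, let $\mathcal E_{a,U}$ be the event that $a$ is active at $(X,Z)$ and no test of $U$ is, and put
\[
\Gamma(a,U)=\BBe\Big[\one_{\mathcal E_{a,U}}\big(\one_{\text{the claim of the move of $a$ is true for $Y$}}-p\big)\Big].
\]
Some $a\notin U$ has $\Gamma(a,U)\geq0$. Indeed, let $a$ be the first test outside $U$ in the ordering of Proposition \ref{list}. On $\mathcal E_{a,U}$, it is the first active test of that ordering, so its claim is true for $h(X)$ by Proposition \ref{balance}(a). Since $\mathcal E_{a,U}$ depends only on $X$,
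\[
\Gamma(a,U)\geq\BBe\Big[\one_{\mathcal E_{a,U}}\big(\BBp(Y=h(X)\mid X)-p\big)\Big]\geq0.
\]

We estimate every $\Gamma(a,U)$ to within $\theta/2$ on fresh examples, append the test with the largest estimate, and continue until all tests are listed. There are at most $TA^2$ estimates in total. By Hoeffding's inequality, $O(\theta^{-2}\log(TA/\delta))$ examples for each make them all accurate with probability $1-\delta$. Every appended test then has $\Gamma(a,U)\geq-\theta$.

Within a round, the events $\mathcal E_{a,U}$ of the successively appended tests partition the sample space according to the test that is played. Sum the inequalities $\Gamma(a,U)\geq-\theta$ separately over stopping and correcting tests, and average over the rounds. This gives
\[
P_s^+\geq p(1-P_c)-A\theta,\qquad P_c^+\geq pP_c-A\theta.
\]
As $2^{-t}\leq p/2$, the second inequality and \eqref{master} imply $pP_c\leq2(A\theta+K^t/T)$. Therefore
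\[
P_s^+\geq p-3A\theta-2K^t/T\geq p-\epsilon,
\]
and the error bound follows from \eqref{master}. A state has at most $(2K)^t$ nodes, so the cost is polynomial in $n^t$, $1/\epsilon$ and $\log(2/\delta)$. $\Box$

\medskip
When the noise level does not vary with the observation, the learned predictor can be used to clean the labels. After that, the order is easy to decide.

\begin{cor}\label{recover}
Let $p,\gamma>0$ be given. Suppose that, for some chain $h$ and almost every $x$, the vector $h(x)$ has conditional probability exactly $p$ and every other vector has conditional probability at most $p-\gamma$. Then a chain $\hat h$ with $\BBp(\hat h(X)\neq h(X))\leq\epsilon$ can be found in time $n^{O(\log(2/p))}\poly(1/(\gamma\epsilon))$.
\end{cor}

\textbf{Proof.} Let $\beta=\epsilon/(2K+1)$, and apply Theorem \ref{pointwise} with $\gamma\beta$ in place of $\epsilon$. Then
\[
p-\gamma\beta\leq1-\Loss(\hat g)\leq p-\gamma\,\BBp(\hat g(X)\neq h(X)),
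\]
so $\BBp(\hat g(X)\neq h(X))\leq\beta$. Run greedy ordering with $\theta=\beta/2$ on fresh examples relabelled as $(X,\hat g(X))$. By \eqref{greedy}, its output satisfies $\BBp(\hat h(X)\neq\hat g(X))\leq2K\beta$. Adding the two bounds completes the proof. $\Box$

\medskip
We now drop every assumption on the distribution. The following standard fact will be used twice. It follows from Hoeffding's inequality and a union bound over an $\epsilon/(8B)$-net.
\begin{itemize}
\item[(UC)] Let $\W\subseteq[0,1]^D$ be compact. Consider a loss with values in $[0,B]$ that is $B$-Lipschitz in $w\in\W$ for the supremum norm. With $\poly(D,B,1/\epsilon,\log(2/\delta))$ examples, any empirical minimizer has expected loss within $\epsilon$ of the minimum, with probability at least $1-\delta$.
\end{itemize}

\begin{pro}\label{regression}
Let $(X,Z,Y)$ have any distribution in which $Z$ is a state and $(X,Y)$ is an example. A selector whose claim is false for $Y$ with probability at most $\OPT+\epsilon/2$ can be learned in time $n^{O(d+t)}\poly(1/\epsilon)$, where $d=O\big(\sqrt{K(t\log K+\log(1/\epsilon))}\big)$.
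\end{pro}

The proof adapts polynomial regression \cite{KKMS08} and relies on the following approximation theorem.

\begin{theo}[\cite{Kahn96,Buhrman99}]\label{poly}
There is an absolute constant $C$ such that, for every $K\geq1$ and $0<\lambda\leq1/2$, some real polynomial $Q$ of degree at most $\min\{K,C\sqrt{K\log(1/\lambda)}\}$ satisfies $Q(0)=1$ and $|Q(u)|\leq\lambda$ for all $u\in[K]$.
\end{theo}

\textbf{Proof of Proposition \ref{regression}.} Take $\lambda=\epsilon/(8MK^t)$. Find the polynomial $Q$ of Theorem \ref{poly} by linear programming, and let $d$ be its degree.

Fix $(x,z)$ and a move $\mu=(k_1,\ldots,k_j)$. These determine $\nu_0,\ldots,\nu_j$. A chain $h=(f_1,\ldots,f_K)$ plays $\mu$ if and only if there are positions $i_1,\ldots,i_j\in[K]$, necessarily unique, such that:
\begin{itemize}
\item for each $l\leq j$, the rule $f_{i_l}$ has target $k_l$, and $(x,z^{\nu_{l-1}})$ violates $f_{i_l}$ but no $f_i$ with $i<i_l$;
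\item if $j<t$, then $(x,z^{\nu_j})$ violates no $f_i$.
\end{itemize}
For fixed positions, these conditions constrain each $f_i$ separately. So the indicator that $h$ plays $\mu$ is a sum of at most $K^t$ products $\prod_{i=1}^K(1-b_i(f_i))$, where the maps $b_i:\F\to\{0,1\}$ can be computed from $x$, $z$, $\mu$ and the positions. Each product is within $\lambda$ of
\[
Q\Big(\sum_{i=1}^Kb_i(f_i)\Big)=\sum_{I\subseteq[K],\ |I|\leq d}(\Delta^{|I|}Q)(0)\prod_{i\in I}b_i(f_i).
\]
This is Newton's formula, with $\Delta$ the forward difference. Since $|Q|\leq1$ on $\{0,\ldots,K\}$, the coefficients are at most $2^d$ in absolute value.

Let $\phi(h)\in\{0,1\}^D$ list the indicators of the events $\{f_i=f_i'\text{ for all }i\in I\}$, for $|I|\leq d$ and $f'\in\F^I$. Here $D\leq(Kn+1)^d$. Each product over $I$ is a linear form in $\phi(h)$ with coefficients in $\{0,1\}$. We can therefore compute a vector $c_\mu(x,z)$, with $\|c_\mu(x,z)\|_\infty\leq K^t2^d$, such that every chain satisfies
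\begin{equation}\label{approx}
\big|\langle c_\mu(x,z),\phi(h)\rangle-\one_{h\text{ plays }\mu}\big|\leq K^t\lambda=\frac{\epsilon}{8M}.
\end{equation}

For $w\in[0,1]^D$, put $v_\mu=\langle c_\mu(x,z),w\rangle$. The selector $\pi_w$ plays $\mu$ with probability $(v_\mu)_+/\max\{1,\sum_{\mu'}(v_{\mu'})_+\}$, and plays an arbitrary move with the remaining probability. Its claim is false for $y$ with probability at most
\[
\Psi(w;x,z,y)=\sum_{\mu\text{ false for }y}(v_\mu)_++\Big(1-\sum_\mu v_\mu\Big)_+.
\]
By \eqref{approx} and Proposition \ref{balance}(a), $\Psi(\phi(h);x,z,y)\leq\one_{h(x)\neq y}+\epsilon/4$. Hence $\min_w\BBe\Psi\leq\OPT+\epsilon/4$.

Minimizing the empirical mean of $\Psi$ over $[0,1]^D$ is a linear program. Fact (UC), with $B=1+2MDK^t2^d$ and accuracy $\epsilon/4$, shows that its solution has $\BBe\Psi\leq\OPT+\epsilon/2$. Both $D$ and $B$ are $n^{O(d+t)}$. $\Box$

\begin{theo}\label{agnostic}
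For every distribution, {\GR} achieves
\[
\Loss(\hat g)\leq\OPT+\epsilon
\]
in time $n^{O(\sqrt K\log(K/\epsilon))}$.
\end{theo}

\textbf{Proof.} Set $t=\lceil\log_2(4/\epsilon)\rceil$ and $T=\lceil4K^t/\epsilon\rceil$. Train each selector by Proposition \ref{regression}, with failure probability $\delta/T$. Averaging over the rounds gives $P_s^++P_c^+\geq1-\OPT-\epsilon/2$. By \eqref{master}, $P_c^+\leq\epsilon/2$, and so $\Loss(\hat g)\leq\OPT+\epsilon$. Finally, $d+t=O(\sqrt K\log(K/\epsilon))$, and both $T$ and $1/\epsilon$ are $n^{O(t)}$. $\Box$

\medskip
We turn to chains of memory at most $s$, for which $\sqrt K$ can be replaced by a multiple of $\log K$. We use a Sherali--Adams relaxation \cite{Sherali90} of the step sequences that compute the labels. The relaxation is decoded by repeatedly halving these sequences, as in Savitch's algorithm \cite{Savitch70} and the connectivity game of Karchmer and Wigderson \cite{Karchmer90}. Fix $\alpha\in(0,1]$ and put
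\[
\kappa=\lceil s\log_2(K+1)\rceil,\qquad c=\kappa+1,\qquad\ell=\lceil1/\alpha\rceil+1,\qquad r=\ell c.
\]
There are at most $(K+1)^s$ windows, and a shortest step sequence repeats none. After padding with idle steps, we may assume that each label is computed in exactly $2^\kappa$ steps.

For each label $k$, introduce window variables $W_{k,i}$ for $0<i<2^\kappa$, and rule variables $R_{k,i}\in\F\cup\{\circ\}$ for $1\leq i\leq2^\kappa$. A \emph{record} $\sigma$ is a set of pairs $(V,u)$, where $V$ is a variable and $u$ is one of its values. The end windows $W_{k,0}=\emptyset$ and $W_{k,2^\kappa}=\{k\}$ are constants, regarded as specified by every record. A record is \emph{illegal} if it specifies an illegal step $(W_{k,i-1},R_{k,i},W_{k,i})$.

Let $\W$ be the polytope of nonnegative \emph{masses} $w(\sigma)$, indexed by the records of size at most $r$, that vanish on illegal records and satisfy
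\begin{equation}\label{SA}
w(\emptyset)=1,\qquad\sum_uw\big(\sigma\cup\{(V,u)\}\big)=w(\sigma)\quad\text{for all $V$ and all $|\sigma|<r$}.
\end{equation}
There are $n^{O(s)}$ pairs $(V,u)$, so $\W\subseteq[0,1]^D$ with $D=n^{O(sr)}$.

A \emph{query tree} from $\sigma$ is a decision tree on the variables, of depth at most $r-|\sigma|$. Each leaf carries the record formed by $\sigma$ and the answers leading to it. By \eqref{SA}, the masses of the leaves sum to $w(\sigma)$. For a fixed $x$, a record is \emph{clean} for $y$ if $(x,y)$ violates none of the rules that occur in it.

\begin{pro}\label{decode}
Fix $w\in\W$, $x\in\X$ and a record $\sigma$ with $|\sigma|\leq r-c$.

(a) For $y\neq y'$, there is a query tree of depth $c$ from $\sigma$ in which no leaf of positive mass is clean for both $y$ and $y'$.

(b) One can compute, in $n^{O(sc)}$ operations, a vector $\Dec(x,\sigma)\in\Y$ with the following property. For every $y\neq\Dec(x,\sigma)$, there is a query tree of depth $c$ from $\sigma$ in which the leaves clean for $y$ have total mass at most $w(\sigma)/2$.
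\end{pro}

\textbf{Proof.} (a) Choose $k$ with $y_k\neq y_k'$. The two vectors agree on $W_{k,0}$ and disagree on $W_{k,2^\kappa}$. Query the middle window, and keep a half on whose left window they agree and on whose right window they disagree. After $\kappa$ such queries the two windows are adjacent, and we query the rule between them. At a leaf of positive mass this step is legal. It has the same input for $y$ and $y'$, so by \eqref{step} one of them violates its rule.

(b) Fix $k$. Let $I=[i,j]$ be a dyadic subinterval of $[0,2^\kappa]$, and let $\eta$ be a record with $|\eta|+1+\log_2(j-i)\leq r$ that specifies $W_{k,i}=J$ and $W_{k,j}=J'$. For $a\in\{-1,+1\}^J$ and $b\in\{-1,+1\}^{J'}$, we define a number $E(I,\eta,a,b)$, which measures the evidence against going from $a$ to $b$.

If $j=i+1$, it is the sum of $w(\eta\cup\{(R_{k,j},f)\})$ over the $f$ for which $(J,f,J')$ is legal and does not map $a$ to $b$. Otherwise, let $m$ be the midpoint of $I$, write $\eta_H=\eta\cup\{(W_{k,m},H)\}$, and set
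\begin{equation}\label{evidence}
E(I,\eta,a,b)=\sum_{H}\ \min_{e\in\{-1,+1\}^H}\max\Big\{E([i,m],\eta_H,a,e),\ E([m,j],\eta_H,e,b)\Big\},
\end{equation}
where $H$ ranges over the windows. We prove two facts by induction on the length of $I$.

The first is that
\begin{equation}\label{two}
E(I,\eta,a,b)+E(I,\eta,a,b')\geq w(\eta)\qquad\text{whenever }b\neq b'.
\end{equation}
For $j=i+1$, illegal steps have no mass, and a legal step cannot map $a$ to both $b$ and $b'$. For longer intervals, fix $H$ and let $e$ and $e'$ be minimizers in \eqref{evidence} for $b$ and $b'$. If $e=e'$, apply the induction hypothesis to the right half. If $e\neq e'$, apply it to the left half. In both cases the two maxima sum to at least $w(\eta_H)$. Summing over $H$ gives \eqref{two}.

The second is that, for every $y$, some query tree of depth $1+\log_2(j-i)$ from $\eta$ puts mass at least $E(I,\eta,y_J,y_{J'})$ on leaves that are not clean for $y$. For $j=i+1$, query the rule and use \eqref{step}. Otherwise, query $W_{k,m}$. On the answer $H$, continue in the half that attains the maximum in \eqref{evidence} for $e=y_H$. This maximum is at least the minimum over $e$.

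Now let $\Dec(x,\sigma)_k$ be a value $b\in\{-1,+1\}$ that minimizes $E([0,2^\kappa],\sigma,\emptyset,b)$. If $y_k$ is the other value, then $E([0,2^\kappa],\sigma,\emptyset,y_k)\geq w(\sigma)/2$ by \eqref{two}, and the second fact provides the tree. The recursion \eqref{evidence} has depth $\kappa$ and branching $n^{O(s)}$, which gives the stated cost. $\Box$

\begin{theo}\label{markov}
Let $\alpha\in(0,1]$, and suppose that a chain of memory at most $s$ exists. For every distribution, one can achieve
\[
\Loss(\hat g)\leq(1+\alpha)\,\OPT_s+\epsilon
\]
in time $n^{O(s^2\log K/\alpha)}\poly(1/\epsilon)$.
\end{theo}

\textbf{Proof.} For $w\in\W$, define the score $S_w(x,y)$ as the minimum, over query trees from $\emptyset$, of the total mass of the leaves that are clean for $y$. Extending a tree never increases this mass. So $S_w(x,y)=G_r(\emptyset)$, where
\begin{equation}\label{DP}
G_0(\sigma)=w(\sigma)\one_{\sigma\text{ clean for }y},\qquad G_j(\sigma)=\min_V\sum_uG_{j-1}\big(\sigma\cup\{(V,u)\}\big)\quad(|\sigma|\leq r-j).
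\end{equation}

\emph{Training.} The step sequences of a chain $h$ of memory at most $s$ assign a value to every variable. Give mass $1$ to the records contained in this assignment and mass $0$ to the others. This is a point $w\in\W$ with $S_w(x,h(x))=1$ for all $x$. Therefore $\min_w\BBe[1-S_w(X,Y)]\leq\OPT_s$.

Replacing each minimum in \eqref{DP} by inequalities turns the maximization of the empirical score over $\W$ into a linear program. The score lies in $[0,1]$. It is $n^{O(sr)}$-Lipschitz in $w$, because this bounds the number of leaves of a query tree. By (UC), we obtain $w\in\W$ with
\begin{equation}\label{trained}
\BBe[1-S_w(X,Y)]\leq\OPT_s+\epsilon/2.
\end{equation}

\emph{Finding the vectors of large score.} Fix $x$, and call $y$ \emph{heavy} if $S_w(x,y)>1/\ell$. We claim that every heavy vector belongs to the list
\[
\Lambda(x)=\{\Dec(x,\sigma):|\sigma|\leq r-c\}.
\]
Suppose that $y\notin\Lambda(x)$. Grow a query tree in $\ell$ phases, attaching in each phase the tree of Proposition \ref{decode}(b) to every leaf that is clean for $y$. Each phase adds depth $c$ and at least halves the clean mass. Thus $S_w(x,y)\leq2^{-\ell}\leq1/\ell$, which proves the claim. We can therefore find all heavy vectors, by computing $\Lambda(x)$ and scoring its elements with \eqref{DP}.

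\emph{Bounding their total score.} Take at most $\ell$ distinct vectors, and grow a query tree in $\ell-1$ phases. In each phase, at every leaf of positive mass that is clean for two of the vectors, attach the tree of Proposition \ref{decode}(a) for that pair. At the end, each leaf of positive mass is clean for at most one of the vectors. The masses of the leaves sum to $1$, so the scores of these vectors sum to at most $1$. It follows that there are fewer than $\ell$ heavy vectors, and that their scores sum to at most $1$.

\emph{Prediction.} Let $\hat g(x)$ return each heavy $y$ with probability $S_w(x,y)$, and an arbitrary vector with the remaining probability. If $y$ is heavy, then $\hat g(x)\neq y$ with probability at most $1-S_w(x,y)$. If it is not, then $1-S_w(x,y)\geq1-1/\ell$. In both cases,
\[
\BBp(\hat g(x)\neq y)\leq\frac{\ell}{\ell-1}\big(1-S_w(x,y)\big)\leq(1+\alpha)\big(1-S_w(x,y)\big).
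\]
Together with \eqref{trained}, this gives the error bound. The cost of every stage is polynomial in $n^{sr}$, $1/\epsilon$ and $\log(2/\delta)$, and $sr=O(s^2\log K/\alpha)$. $\Box$

\medskip
\textbf{Comments.} We first describe two settings covered by Theorem \ref{pointwise}, and then two limits on the running times.

Suppose that the labels are generated along an unknown chain by $Y_{k(f_j)}=\xi_jf_j(X,Y)$, where $\xi\in\{-1,+1\}^K$ is independent of $X$ but has arbitrarily correlated coordinates. The noise then propagates down the chain. For each $x$, the map $\xi\mapsto Y$ is a bijection, and $h(x)$ has probability $p=\BBp(\xi=(+1,\ldots,+1))$. If every other value of $\xi$ has probability at most $p-\gamma$, Corollary \ref{recover} returns a chain that is within $\epsilon$ of the Bayes predictor. A lower bound on $p$ is enough to run the algorithm, since one can try a grid of values and validate.

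The proof of Theorem \ref{pointwise} also allows rules to be supplied in pieces. If the classifiers are decision trees of depth $q$ over the labels and $N$ Boolean features, treat each possible labelled branch as a rule that can be violated only when the branch is followed. List the branches of a chain tree by tree. The first violated branch belongs to the first violated tree, so Propositions \ref{balance} and \ref{list} still hold. The theorem then applies with $n=(N+K)^{O(q)}$.

The exponent $\log(2/p)$ has the right order, unless sparse parities can be learned with noise much faster than is known \cite{Valiant15}. Let $x$ be uniform on $\{-1,+1\}^N$, and let $b$ equal $x_{i_1}\cdots x_{i_K}$ with probability $0.9$. Draw $Y$ uniformly among the vectors with product $b$, and allow the rules $x\mapsto x_i$ for every target. The chain $(x_{i_1},\ldots,x_{i_K})$ has pointwise accuracy $p=0.9\cdot2^{1-K}$. If $\Loss(g)\leq1-8p/9$, the product of the outputs of $g$ equals $b$ with probability at least $0.8$. An exponent $o(\log(2/p))$ would thus learn these parities in time $N^{o(K)}$ for large $N$.

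Finally, the error $\OPT+\epsilon$ is unlikely to be attainable in time $\poly(n,1/\epsilon)$, even with memory $1$. Given binary examples $(x,b)$, keep every negative example and keep each positive one with probability $1/K$. Let $\zeta\in[1/K,1]$ be the probability of keeping an example. Label positive examples by $(+1,\ldots,+1)$, and negative ones by the vector that switches to $-1$ at a uniformly random position. Allow the rules $\min(y_{k-1},\pm x_i)$ for label $k$, with $y_0=+1$. Chains then correspond to conjunctions of $K$ literals, and the accuracy of a chain is that of its conjunction divided by $K\zeta$. The accuracy of any predictor $g$ is at most that of the classifier ``$g(x)=(+1,\ldots,+1)$'' divided by $K\zeta$. So excess error $\epsilon/K$ for chains gives excess error $\epsilon$ for conjunctions. Agnostic learning of conjunctions is not possible in polynomial time under the random SAT assumption of \cite{Daniely16}. For this special case, polynomial regression \cite{KKMS08} has the same exponent $\sqrt K$, up to logarithms, as Theorem \ref{agnostic} has for all orders.

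\section{Conclusion and perspectives}
\label{Conclusion}

Choosing a near-optimal order for a classifier chain is NP-hard, and label dependency coefficients alone cannot identify one. Competing with all orders is nevertheless possible. The pointwise accuracy of any chain can be attained in polynomial time whenever it is bounded below by a constant. For arbitrary distributions, the best Markovian or tree-structured chain can be approached to within any constant factor greater than one in quasi-polynomial time. The best of all chains can be matched in time subexponential in $K$, when there are polynomially many rules.

These results concern the exact-match loss and explicitly listed rules, and our sample bounds are as large as our time bounds. We do not know whether similar guarantees hold when the base classes are accessible only through an empirical risk minimizer, nor whether Theorem \ref{markov} can be made polynomial. The main question left open is whether a constant multiple of $\OPT$ can be reached in polynomial time for all chains and all distributions. Propositions \ref{balance} and \ref{list} reduce it to learning an ordering of tests in the presence of adversarial noise.

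\end{document}
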